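\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,array,microtype}
\usepackage[round]{natbib}
\usepackage[font=small,labelfont=bf]{caption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{\bfseries Public Information Before a Committed Rebalance\\[.3em]
\large A Short Proof of the Scalar Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Qureshi2026} determined when a better public forecast lowers the execution cost of an institution with a committed order. The setting is a linear-impact game with a square-integrable scalar target and a continuum of risk-neutral suppliers whose entry costs are atomless. Information is never harmful for targets in an interval exactly when a certain function of the posterior mean is concave there. We reprove this theorem, with its curvature and jump formulas, from the cash objectives and under the original assumptions. The concavity step is the usual Jensen argument. All the regularity and derivative calculations for the equilibrium reduce to subtracting two copies of one linear equation. Under the original endpoint conditions, the same subtraction gives the effects of information at entry onset and saturation without inverting a series. Finally, at any positive forecast and at every interior participation rate except at most one, a smooth positive cost density can produce any prescribed cost curvature. This proves that smooth harm exists without interval arithmetic or a smoothing argument.
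\end{abstract}

\noindent\textbf{Keywords:} public information, optional liquidity, entry, pass-through, Blackwell order.

\noindent\textbf{Mathematics Subject Classification (2020):} 91G10, 91A27.

\section{Introduction}\label{sec:intro}

A fund that has to rebalance at an auction shares its public forecast with the traders who may supply it. A sharper forecast improves the fund's preparation. It also changes how many suppliers find it worthwhile to take part, and that change can cost the fund more than the preparation saves.

\citet{Qureshi2026} analyzes this conflict in a simultaneous quantity game. The main result, Theorem~3 of that paper, writes expected cost in terms of a function $\psi$ of the posterior mean. It shows that concavity of $\psi$ decides the value of information, and it computes the curvature and kinks of $\psi$. Theorem~4 and Propositions~7 and~8 there show that concavity does fail, both at participation boundaries and for smooth cost laws.

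We give a simpler derivation. Let $\mu$ be the posterior mean, $q$ the position of one entrant, and $m$ total supplier inventory. Equilibrium amounts to
\[
 \eta q+cm=s\mu,\qquad m=S(q),
\]
where $\eta,c,s$ are positive constants and $S$ is an explicit nondecreasing supply curve. The first equation is linear, so finite increments satisfy it exactly. We work with those increments throughout. There are three contributions, all for the scalar continuum game under Assumption~\ref{ass:main}.

\paragraph{C1. The characterization from one equation.}
We prove the main theorem at full strength (Theorem~\ref{thm:main}). Continuity, integrability, and the slope of inventory all come from the increment equation. The fixed-point equation for the entered mass, the compactness argument for its root, and the separate moment bounds are not needed.

\paragraph{C2. Both boundaries by the same step.}
The increment equation carries error terms as well as slopes. For bounded costs with a positive floor and the original endpoint expansions, onset and saturation become two evaluations of one formula (Theorem~\ref{thm:boundary}). The two series inversions in the original proof disappear.

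\paragraph{C3. Smooth harm from a free parameter.}
The curvature of $\psi$ is affine in $S''$, and $S''$ can be varied at a point while $S$ and $S'$ stay fixed there. Proposition~\ref{prop:smooth} uses this to obtain any curvature at any positive mean, for every interior participation rate with at most one exception. One explicit family of cost laws replaces two separate constructions, and it works for all admissible execution coefficients.

\medskip
The original proof of the characterization is already brief, and we keep its Jensen step and two-point converse. The saving in C1 is therefore modest and lies in the supporting equilibrium analysis. The savings in C2 and C3 are larger. No result of \citet{Qureshi2026} is assumed in any proof.

Section~\ref{sec:literature} records the sources of the ideas, and Section~\ref{sec:model} states the game. Sections~\ref{sec:eq} and~\ref{sec:value} contain the whole proof of the main theorem. Sections~\ref{sec:boundary} and~\ref{sec:smooth} treat the harmful cases.

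\section{Background and related literature}\label{sec:literature}

\subsection{Curvature and pass-through}

The link between informativeness and convexity is due to \citet{Blackwell1953}; see \citet{GentzkowKamenica2016} for payoffs that depend on a posterior mean. \citet{EinyEtAl2003} give conditions that sign the value of public information in a Cournot duopoly. \citet{Kuwahara2026} gives an exact curvature condition for the consumers of a monopolist. \citet{QureshiBlanchet2026} continue the study of rebalancing forecasts, with participation held fixed and a different measure of loss. We know of no proof of the characterization other than the original one.

Our tools are classical. The Lipschitz bound in Lemma~\ref{lem:eq} is a scalar case of the nonexpansiveness of monotone resolvents \citep{Minty1962}. Lemma~\ref{lem:slope} is the competitive pass-through formula of incidence theory \citep[see][]{WeylFabinger2013}, written for finite increments. Leaving curvature as a free parameter of a functional form is also familiar from that literature. An example is the adjustable-pass-through demand in the 2009 working-paper version of the same article.

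\subsection{Relation to the original proof}

The model and the statements of Theorems~\ref{thm:main} and~\ref{thm:boundary} are Qureshi's, and we keep their original numbers. Several of our ingredients also occur in that paper in other roles. Its Appendix~K uses a monotone supply equation to solve an extension with heterogeneous costs. Its derivative calculations use $q$ as a parameter. A Lipschitz bound for $m$ appears in the proof of its Proposition~6 and in Appendix~A.6, and its cash decomposition~(23) is a counterpart in expectation of our~\eqref{eq:taylor}.

What we add is the use of the increment equation as the starting point, the transfer of remainders in~\eqref{eq:transfer}, and Proposition~\ref{prop:smooth}. Table~\ref{tab:compare} shows what these replace.

\begin{table}[htbp]\centering\footnotesize
\caption{The two derivations, step by step.}\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{.21\textwidth}
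>{\raggedright\arraybackslash}p{.46\textwidth}
>{\raggedright\arraybackslash}p{.26\textwidth}@{}}\toprule
Step & \citet{Qureshi2026} & This paper\\\midrule
Equilibrium, continuity, integrability &
Root equation for the entered mass, a compactness argument, and moment bounds (Theorem~1). &
Equation~\eqref{eq:system} and its increments.\\[.4em]
Information ranking &
Jensen's inequality and a two-point target. &
Unchanged.\\[.4em]
Slopes and boundary expansions &
Change of parameter to $q$, then a square-root expansion and a series inversion at each endpoint (Appendix~D). &
Identity~\eqref{eq:transfer}.\\[.4em]
Smooth harm, costly supply &
A lognormal example certified by 50-digit interval arithmetic (Appendix~A.1). &
The family~\eqref{eq:family} with large positive $\beta$.\\[.4em]
Smooth harm, helpful supply &
A two-cohort kink, Gaussian smoothing of log costs, and a stability estimate (Appendices~H and~I). &
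The same family with large negative $\beta$.\\\bottomrule
\end{tabular}
\end{table}

\section{A quantity game with optional entry}\label{sec:model}

\subsection{Timing and prices}

An institution must acquire a random signed quantity $D$. Everyone first observes a public signal $Y$, and we write $\mu=\E[D\mid Y]$. There is a unit mass of suppliers with private entry costs distributed according to $F$. The institution buys $z\in\R$ in advance. At the same time, each supplier either stays out or pays its entry cost and buys a quantity of either sign. Total supplier inventory is $m$.

Prices are measured from a constant benchmark. Advance purchases cost $K(z+m)$ per unit. The institution pays a further $\eta_0z^2/2$, and an entrant that buys $q$ pays a further $\eta q^2/2$. Then $D$ is revealed. The institution buys the remaining $D-z$ and the entrants sell their inventory, all at the auction price
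\[
 H(z+m)+\lambda(D-z-m).
\]
The constants $K$ and $H$ summarize price impact along a fixed trading schedule. All players are risk neutral. In equilibrium each best responds to the others, and no single supplier affects $m$.

\begin{assumption}\label{ass:main}
We have $0\leq H<\lambda$, $K\geq0$, $\eta_0>0$, $\eta>0$, and $\E[D^2]<\infty$. The distribution function $F$ is continuous on $[0,\infty)$, with $F(0)=0$. Entry costs are independent of the collection formed by $D$ and all signals under comparison.
\end{assumption}

These are the hypotheses of the original theorem.

\subsection{Expected payments}

Put $r=\lambda-H$, $b=r+K$, $d=\lambda+r$, and $A=\eta_0+2b$. All four are positive. The auction price is $\lambda D-r(z+m)$. Adding up payments gives the institution's conditional cost and an entrant's conditional profit before the entry cost:
\begin{align}
 C_0&=\lambda\E[D^2\mid Y]-r\mu m-z(d\mu-bm)+\tfrac12Az^2,\label{eq:cost}\\
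 \pi&=q\{\lambda\mu-b(z+m)\}-\tfrac12\eta q^2.\label{eq:profit}
\end{align}
We write $\mathcal C(Y)$ for the expectation of $C_0$ in equilibrium.

\section{Equilibrium and its increments}\label{sec:eq}

Define
\[
 s=\lambda-\frac{bd}{A}=\frac{\lambda\eta_0+bH}{A}>0,\qquad
 c=b-\frac{b^2}{A}>0,\qquad
 S(q)=qF(\eta q^2/2).
\]
The supply curve $S$ is continuous, odd, and nondecreasing. From now on $q$ is the optimal quantity conditional on entry, and $\Delta$ denotes the change in an equilibrium quantity between two posterior means.

\begin{lemma}[Equilibrium]\label{lem:eq}
Under Assumption~\ref{ass:main}, each $\mu$ has exactly one equilibrium, up to a null set of suppliers. It is given by $Az=d\mu-bm$ and
\begin{equation}
 \eta q+cm=s\mu,\qquad m=S(q).\label{eq:system}
\end{equation}
The functions $q,m,z$ of $\mu$ are Lipschitz and vanish at zero, and $q$ is strictly increasing.
\end{lemma}

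\begin{proof}
The quadratics \eqref{eq:cost} and \eqref{eq:profit} are optimized exactly when $Az=d\mu-bm$ and $\eta q=\lambda\mu-b(z+m)$. Eliminating $z$ gives $\eta q+cm=s\mu$. The optimal profit is $\eta q^2/2$ and $F$ has no atoms, so the mass of entrants is $F(\eta q^2/2)$ and $m=S(q)$.

The function $\eta q+cS(q)$ is continuous, odd, strictly increasing, and unbounded. It therefore takes the value $s\mu$ once, at a point that increases strictly with $\mu$ and is zero when $\mu=0$. Since $\Delta q$ and $\Delta m$ never have opposite signs, subtracting two copies of \eqref{eq:system} gives $\eta|\Delta q|+c|\Delta m|=s|\Delta\mu|$. Thus $q$ and $m$ are Lipschitz, and so is $z$.
\end{proof}

For $B\geq0$, define the strictly increasing function
\[
 L(B)=\frac{sB}{\eta+cB}.
\]
If $a=F(\eta q^2/2)$ is the entered mass, then $m=aq$, and \eqref{eq:system} gives $m=L(a)\mu$. The same function converts slopes.

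\begin{lemma}[Slopes and remainders]\label{lem:slope}
Fix a mean $\tau$. Suppose that $\Delta S=B\,\Delta q+o(|\Delta q|)$ on one side of $q(\tau)$. Then $\Delta m=L(B)\,\Delta\mu+o(|\Delta\mu|)$ on the same side of $\tau$. If the first remainder is $O(|\Delta q|^2)$, the second is $O(|\Delta\mu|^2)$.
\end{lemma}

\begin{proof}
Monotonicity of $S$ gives $B\geq0$. Substituting $s\Delta\mu=\eta\Delta q+c\Delta m$ and $\Delta m=\Delta S$ yields
\begin{equation}
 \Delta m-L(B)\,\Delta\mu=\frac{\eta}{\eta+cB}\,(\Delta S-B\,\Delta q).\label{eq:transfer}
\end{equation}
By Lemma~\ref{lem:eq}, $\Delta q$ has the sign of $\Delta\mu$ and is $O(|\Delta\mu|)$.
\end{proof}

\section{Information and institutional cost}\label{sec:information}

\subsection{The value of a refinement}\label{sec:value}

Put $e=db/A-r$ and $k=b^2/(2A)$, and consider the quadratic form
\begin{equation}
 P(\mu,m)=-r\mu m-\frac{(d\mu-bm)^2}{2A}
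 =-\frac{d^2}{2A}\mu^2+e\mu m-km^2.\label{eq:P}
\end{equation}
Along the equilibrium, define
\[
 \psi(\mu)=P(\mu,m(\mu)),\qquad G(\mu)=e\mu-2km(\mu).
\]
A signal $Y_1$ is a \emph{Blackwell refinement} of $Y_0$ if $Y_0$ can be generated from $Y_1$ by independent randomization.

\begin{theorem}[Qureshi's information characterization]\label{thm:main}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[(i)] Every public signal $Y$ has the finite expected cost
\[
 \mathcal C(Y)=\lambda\E[D^2]+\E\bigl[\psi(\E[D\mid Y])\bigr].
\]
\item[(ii)] Let $I$ be an interval. If $\psi$ is concave on $I$, no Blackwell refinement with posterior means in $I$ raises cost. Otherwise, some target with two values, both in $I$, costs strictly more when revealed than under no information. Hence $\psi$ is concave on $I$ if and only if no refinement raises cost for any target with values in $I$.
\item[(iii)] If $m$ has one-sided derivatives at $\tau$, then so does $\psi$, and
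\begin{equation}
 J_\tau:=\psi'_+(\tau)-\psi'_-(\tau)=G(\tau)\{m'_+(\tau)-m'_-(\tau)\}.\label{eq:jump}
\end{equation}
At any point where $m$ is twice differentiable,
\begin{equation}
 \psi''=-\frac{d^2}{A}+2em'-2k(m')^2+Gm''=2P(1,m')+Gm''.\label{eq:curvature}
\end{equation}
\item[(iv)] Let $\mu>0$, and suppose $F$ has a continuously differentiable density $f_F$ near the cutoff $g=\eta q^2/2$. With $B_F=F(g)+2gf_F(g)$ and $R_F=\eta+cB_F$,
\[
 m'=\frac{sB_F}{R_F},\qquad
 m''=\frac{s^2\eta^2q\{3f_F(g)+2gf_F'(g)\}}{R_F^3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) At $Az=d\mu-bm$, the cost \eqref{eq:cost} equals $\lambda\E[D^2\mid Y]+\psi(\mu)$. By Lemma~\ref{lem:eq}, $\psi$ is continuous and $|\psi(\mu)|$ is at most a constant times $\mu^2$. Since $\E[\mu^2]\leq\E[D^2]$, we may take expectations.

(ii) Generate the coarse signal from the fine one. Their posterior means then satisfy $M_0=\E[M_1\mid Y_0]$. If $\psi$ is concave on $I$, Jensen's inequality gives $\E\psi(M_1)\leq\E\psi(M_0)$. If it is not, then by the definition of concavity $\E\psi(D)>\psi(\E D)$ for some $D$ with two values in $I$. Now apply~(i). The equivalence follows because a target with values in $I$ has posterior means in $I$.

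(iii) The second-order Taylor expansion of a quadratic form is exact, so
\begin{equation}
 \Delta\psi=(em-d^2\mu/A)\,\Delta\mu+G\,\Delta m+P(\Delta\mu,\Delta m),\label{eq:taylor}
\end{equation}
with the coefficients evaluated at the base point. The last term is $O(|\Delta\mu|^2)$ because $m$ is Lipschitz. Thus $\psi'_\pm=em-d^2\mu/A+Gm'_\pm$. Subtracting the two sides gives \eqref{eq:jump}. Differentiating, with $G'=e-2km'$, gives \eqref{eq:curvature}.

(iv) From $S(q)=qF(\eta q^2/2)$ we get $S'=B_F$ and $S''=\eta q\{3f_F(g)+2gf_F'(g)\}$. Lemma~\ref{lem:slope} gives $m'=L(S'(q))$ near $\mu$, and then \eqref{eq:system} gives $q'=(s-cm')/\eta=s/R_F$. By the chain rule,
\begin{equation}
 m''=L'(B_F)\,S''\,q'=\frac{s^2\eta\,S''}{R_F^3},\label{eq:msecond}
\end{equation}
which is the stated formula.
\end{proof}

The first expression in \eqref{eq:P} shows that
\begin{equation}
 P(1,t)=-rt-\frac{(d-bt)^2}{2A}<0\qquad\text{for all }t\geq0.\label{eq:negative}
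\end{equation}
Since $m'\geq0$, only the term $Gm''$ in \eqref{eq:curvature} can be positive. At a smooth point, harm therefore needs convex supply that is costly at the margin, or concave supply that is helpful at the margin. These are the two mechanisms identified by \citet{Qureshi2026}.

\subsection{The two participation boundaries}\label{sec:boundary}

Suppose that costs are supported on $[f_0,f_1]$, with $0<f_0<f_1<\infty$, and that as $x\downarrow0$,
\begin{equation}
 F(f_0+x)=\ell_0x+O(x^2),\qquad
 F(f_1-x)=1-\ell_1x+O(x^2),\qquad \ell_0,\ell_1>0.\label{eq:endpoints}
\end{equation}
Put $q_i=\sqrt{2f_i/\eta}$. By \eqref{eq:system}, entry begins at $\mu_0=\eta q_0/s$ and is complete at $\mu_1=(\eta+c)q_1/s$. Write
\[
 L_0=L(2f_0\ell_0),\qquad L_1=L(1+2f_1\ell_1),\qquad t_1=L(1),
\]
so that $L_0>0$ and $L_1>t_1>0$.

\begin{theorem}[Qureshi's boundary effects]\label{thm:boundary}
Under Assumption~\ref{ass:main} and \eqref{eq:endpoints},
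\[
 J_{\mu_0}=e\mu_0L_0,\qquad J_{\mu_1}=\mu_1(e-2kt_1)(t_1-L_1).
\]
The first jump is positive if $e>0$ and the second if $e<2kt_1$, so at least one is positive.

Let $\tau\in\{\mu_0,\mu_1\}$, fix $\delta>0$, and let $D=\tau+\delta U$ with $U$ uniform on $\{-1,1\}$. For $0<\epsilon<\delta$, let the signal be $U$ with its sign reversed independently with probability $(1-\epsilon/\delta)/2$. Relative to no information, cost changes by
\[
 \Delta\mathcal C=\tfrac12J_\tau\epsilon+O(\epsilon^2).
\]
Thus sufficiently weak signals are harmful at one of the boundaries. Within any interval of constant participation, every refinement that moves the posterior mean with positive probability is strictly beneficial.
\end{theorem}

\begin{proof}
On each side of $g=f_i$ we have $\Delta F=\ell\,\Delta g+O(|\Delta g|^2)$, where $\ell=\ell_i$ inside $[f_0,f_1]$ and $\ell=0$ outside. Since $\Delta g=\eta q_i\Delta q+O(|\Delta q|^2)$,
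\[
 \Delta S=\{F(f_i)+2f_i\ell\}\,\Delta q+O(|\Delta q|^2).
\]
By Lemma~\ref{lem:slope}, the left and right slopes of $m$ are $(0,L_0)$ at $\mu_0$ and $(L_1,t_1)$ at $\mu_1$, each with a quadratic remainder. As $m(\mu_0)=0$ and $m(\mu_1)=t_1\mu_1$, formula \eqref{eq:jump} gives both jumps.

The signal produces the posterior means $\tau\pm\epsilon$ with equal probability. Average \eqref{eq:taylor} over $\Delta\mu=\pm\epsilon$. The first term cancels, the second gives $J_\tau\epsilon/2+O(\epsilon^2)$, and the third is $O(\epsilon^2)$.

Where participation is a constant $a$, we have $\psi(\mu)=P(1,L(a))\mu^2$. A refinement there changes cost by $P(1,L(a))\,\E[(M_1-M_0)^2]$, and \eqref{eq:negative} gives the sign.
\end{proof}

\subsection{Harm at a prescribed interior state}\label{sec:smooth}

To obtain harm without a kink, we choose the equilibrium first and fit a cost law to it.

\begin{proposition}[Arbitrary smooth curvature]\label{prop:smooth}
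Fix execution coefficients as in Assumption~\ref{ass:main}, a mean $\mu_*>0$, and a mass $w\in(0,1)$. If $e\neq2kL(w)$, then for every $y\in\R$ some cost law with a smooth positive density on $(0,\infty)$ satisfies
\[
 a(\mu_*)=w,\qquad \psi''(\mu_*)=y.
\]
The equality $e=2kL(w)$ holds for at most one $w$. For that mass, $\psi''(\mu_*)<0$ under every cost law with $a(\mu_*)=w$ and a continuously differentiable density near the cutoff.
\end{proposition}

\begin{proof}
Whenever $a(\mu_*)=w$, we have $G(\mu_*)=\mu_*\{e-2kL(w)\}$. This vanishes for at most one $w$, because $L$ is strictly increasing. When it vanishes, \eqref{eq:curvature} and \eqref{eq:negative} give $\psi''(\mu_*)<0$.

Suppose it does not vanish. Put $q_*=s\mu_*/(\eta+cw)$ and $g_*=\eta q_*^2/2$. For $\beta\in\R$ and $g>0$, define
\begin{equation}
 F(g)=\frac{w}{w+(1-w)\exp\{-\varphi(u)\}},\qquad
 u=\log\frac{g}{g_*},\qquad
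 \varphi(u)=u+\beta u^2+\beta^2u^3.\label{eq:family}
\end{equation}
Since $\varphi'(u)=(1+\beta u)^2+2\beta^2u^2>0$, the polynomial $\varphi$ increases from $-\infty$ to $\infty$. Hence $F$, with $F(0)=0$, is a continuous distribution function with a smooth positive density on $(0,\infty)$. Because $F(g_*)=w$, the pair $(q,m)=(q_*,wq_*)$ solves \eqref{eq:system} at $\mu_*$ for every $\beta$.

Write $F_u$ and $F_{uu}$ for derivatives in $u$. We have $F_u=F(1-F)\varphi'$, so at $u=0$,
\[
 F_u=w(1-w),\qquad F_{uu}=w(1-w)(1-2w+2\beta).
\]
Along $g=\eta q^2/2$ we have $u=2\log(q/q_*)$. Therefore
\[
 S'(q_*)=F+2F_u=w(3-2w),\qquad
 S''(q_*)=\frac{2(F_u+2F_{uu})}{q_*}=\frac{2w(1-w)(3-4w+4\beta)}{q_*}.
\]
Thus $G$, $m'$, and $R_F$ at $\mu_*$ do not depend on $\beta$. By \eqref{eq:curvature} and \eqref{eq:msecond}, $\psi''(\mu_*)$ is a nonconstant affine function of $\beta$, and so it takes the value $y$.
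\end{proof}

Take $y>0$. By continuity, there is an interval around $\mu_*$ on which $\psi''>0$ and participation is as close to $w$ as we please. Revealing any two-valued target in that interval raises cost. Both mechanisms occur.

\paragraph{Helpful supply.}
If $e\leq0$, every $w\in(0,1)$ is allowed. At each $\mu\neq0$ we have $\mu m>0$, so the suppliers' inventory changes cost by $P(\mu,m)-P(\mu,0)=e\mu m-km^2<0$. This proves Proposition~8 of \citet{Qureshi2026}.

For an example that can be checked by hand, take $\lambda=\eta_0=\eta=1$, $K=H=0$, $w=1/2$, and $\mu_*=4$. Then $q_*=1$, $G=-3/2$, $m'=1/5$, and $m''=3(1+4\beta)/250$. Hence
\[
 \psi''(4)=-\frac{37}{25}-\frac{9(1+4\beta)}{500},
\]
which equals $7/500$ at $\beta=-21$.

\paragraph{Costly supply.}
We have $e=(Hb-r\eta_0)/A$, which is positive when $H>0$ and $\eta_0$ is small. The constants $e,k,s$ do not depend on $\eta$, and $L(w)\leq s/\eta$. For large $\eta$ we therefore have $G(\mu_*)>0$ at every $w$, and positive curvature then means $m''(\mu_*)>0$. The choice $w=1/4$ proves the existence assertion in Proposition~7 of \citet{Qureshi2026}. Our cost law differs from the lognormal law used there, so this does not certify the numerical values of that example.

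\section{Conclusion}\label{sec:conclusion}

The scalar information characterization rests on a monotone supply curve, a linear equilibrium equation, and a quadratic cost. Jensen's inequality ranks the signals. Increments of the linear equation give the regularity that this ranking needs, along with the slopes and the boundary expansions.

The same description explains why smooth harm is easy to produce. Participation and the cost density determine every term of the curvature formula except one, and that term is affine in the slope of the density. The argument shows that harmful cost laws exist, without saying how often they arise in markets. It does not cover the portfolio, finite-population, or empirical results of the original paper.

\end{document}
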